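\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ay}{\mathcal A_y}
\newcommand{\Au}{\mathcal A_u}
\newcommand{\En}{\mathcal E}
\newcommand{\sN}{\mathsf N}
\newcommand{\sB}{\mathsf B}

\title{Worst-Case Lower Bounds for Domain Decomposition in\\ Control- and State-Constrained Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the active-set Newton systems of distributed Poisson control on the unit square, with control bounds and Moreau--Yosida regularized state bounds, on a uniform mesh of size $h$. Let $\alpha$ be the control cost, $\gamma$ the penalty parameter, and $\eta=\gamma(1+\alpha h^{-4})$. We show that for small $\eta$, active sets that vary on the mesh scale encode arbitrary dense matrices of order nearly $1/h$. Two lower bounds follow. First, a nearly linear-time solver for all active sets and all polynomially small $\gamma$ would solve dense, polynomially conditioned linear systems in nearly quadratic time. Second, and unconditionally, let two processors each hold the active sets on one half of the square. If $\eta\le h^{64}$, any algorithm that computes the interface state to accuracy $\gamma$ exchanges $h^{-2+o(1)}$ bits in the worst case, essentially the cost of sending the active sets. If only $\eta\le h^{\kappa}$ for some $\kappa>0$, polynomially many exchanges of interface data are still needed. This holds for every choice of transmission conditions, scaling and coarse space, provided that set-up messages are counted. In contrast, for nodal controls with only one type of constraint active, $O(h^{-1}\log^2(1/(\alpha\gamma h)))$ bits always suffice.
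\end{abstract}

\section{Introduction}

We prove lower bounds for the solution of the linear systems that semi-smooth Newton methods generate in constrained elliptic optimal control. Let $\Omega=(0,1)^2$. Given a desired state $y_d$, bounds $y_a,y_b,u_a,u_b\in L^\infty(\Omega)$, and parameters $\alpha,\gamma\in(0,1]$ and $\beta\ge0$, the model problem is
\begin{subequations}\label{eq:ocp}
\begin{gather}
\min_{(y,u)}\ \tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}
+\tfrac1{2\gamma}\|(y-y_b)_+\|_{L^2}^2+\tfrac1{2\gamma}\|(y_a-y)_+\|_{L^2}^2\\
\text{subject to}\quad -\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b .
\end{gather}
\end{subequations}
Each Newton matrix is determined by two sets. On $\Ay$ the state penalty is active. On $\Au$ the control is fixed, either at a bound or at zero.

Antil, Kirk and Rakhimov~\cite{AKR} recently constructed a BDDC preconditioner for these systems. They observed iteration counts that depend only weakly on the mesh and on the parameters, and left open the convergence theory and a sharper analysis of the parameter dependence. The natural goal is a polylogarithmic iteration bound that is uniform in $\alpha$, $\gamma$ and the active sets. We show that no method whose messages have the size of the interface can reach this goal.

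\subsection{Robust preconditioning of active-set systems}

Without inequality constraints, block preconditioners that are robust in both $h$ and $\alpha$ are well known~\cite{SZ}. Liu and Zhang~\cite{LZ} proved that BDDC is robust in $\alpha$ for an HDG discretization when the subdomains are small enough. Preconditioners for constrained problems were developed in~\cite{HS,PSW,PST,SU} and, recently, in~\cite{HH,ZGZ}. The available estimates typically retain some dependence on the regularization parameters. Such results concern particular preconditioners, and cannot tell whether the dependence belongs to the method or to the problem.

\subsection{Lower bounds for linear solvers}

Kyng and Zhang~\cite{KZ} showed that several structured classes, including planar truss matrices, are as hard as general sparse linear systems. Our first reduction is in their spirit. Here, however, the domain, the mesh and the differential operator are fixed, and only the two active sets vary.

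Unconditional bounds require a resource other than time. Quadratic communication lower bounds are known for exact linear algebra~\cite{CS,VWW}. They allow exponentially ill-conditioned matrices, so they do not apply to iterative methods with a polynomially small tolerance. For approximate problems, Dagan, Kur and Shamir~\cite{DKS} proved a quadratic memory bound for one-pass algorithms. Braverman, Hazan, Simchowitz and Woodworth~\cite{BHSW} proved that linearly many matrix--vector products are needed. Domain decomposition methods fit neither model, because they use many rounds and arbitrary local solves. We therefore need a bound for interactive protocols and polynomially conditioned matrices. We derive one from the gap-Hamming problem~\cite{CR}, which has been used in a related way for trace estimation~\cite{MMMW}.

\subsection{Contributions}

We treat the discretization of~\cite{AKR}, with cellwise constant controls, and its variant with nodal controls. The relevant parameter is
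\begin{equation}\label{eq:eta}
\eta:=\gamma\,(1+\alpha h^{-4}).
\end{equation}
Our results are the following.
\begin{itemize}
\item Every $m\times m$ matrix with $b$-bit entries can be encoded in the active sets on a mesh with $1/h=O(mb)$, up to polynomial factors and an error proportional to $\eta$ (Theorem~\ref{thm:encode}).
\item Let $N=h^{-2}$. A solver with running time $O(N^\theta)$ for all active sets and all polynomially small $\gamma$ solves dense, polynomially conditioned systems of order $m$ in time $O((m\log m)^{2\theta})$ (Theorem~\ref{thm:dense}).
\item Split the square between two processors, and let $D=\min\{h^{-1},\eta^{-1/64}\}$ be large. Every randomized algorithm that computes the interface state to accuracy $\gamma$ exchanges $h^{-1}D^{1-o(1)}$ bits in the worst case (Theorem~\ref{thm:comm}). For $\eta\le h^{64}$ this is $h^{-2+o(1)}$, and the exponent $2$ is optimal. Both lower bounds pass to the nonlinear discrete problem, with a polynomially smaller tolerance (Proposition~\ref{prop:nonlinear}).
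\item For nodal controls, the obstruction requires both types of constraint. If either active set is empty, then $O(h^{-1}\log^2(1/(\alpha\gamma h)))$ bits suffice, whatever the other set is (Theorem~\ref{thm:single}).
\item Two-party solution of polynomially conditioned positive definite systems of order $m$ requires $m^{2-o(1)}$ bits, for any number of rounds (Corollary~\ref{cor:spd}). This may be useful elsewhere.
\end{itemize}

The lower bounds are worst-case statements. The hard active sets overlap and vary on the mesh scale, and $\eta$ must be small, which means that the mesh does not resolve the length $(\alpha\gamma)^{1/4}$. We prove no lower bound for smooth active sets or for $\eta\gtrsim1$. In particular, there is no conflict with the experiments in~\cite{AKR}, which impose one type of constraint at a time. We have not optimized the exponent $64$.

\subsection{Outline}

Section~\ref{sec:setting} fixes the discrete systems and the model of communication. Section~\ref{sec:encode} encodes matrices in active sets, and Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:single} treats a single type of constraint, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the results on two-party linear algebra.

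\section{The discrete Newton system}\label{sec:setting}

In this section we write the Newton step as a minimization problem and define the task to which our bounds refer. Throughout, $|\cdot|$ is the Euclidean norm, $|\cdot|_S$ is its restriction to an index set $S$, and $\|\cdot\|$ is the spectral norm. The symbol $\lesssim$ hides absolute constants.

\subsection{Finite element matrices}

Let $n\ge2$ be a power of two and $h=1/n$. We cut each cell of the uniform $n\times n$ grid along the diagonal parallel to $(1,1)$, and label the nodes by points of $\Z^2$. The state and adjoint are continuous and piecewise affine. The stiffness matrix $A$ is then the five-point matrix, with entries $4$ and $-1$, and the lumped mass matrix is $h^2I$. We consider two discretizations of the control, with Gram matrix $Q$ and control-to-state matrix $B$:
\begin{itemize}
\item[(P0)] \emph{Cellwise constant controls}, as in~\cite{AKR}. Here $Q=\frac12h^2I$ and $B=\frac16h^2\sB$, where $\sB$ is the node--triangle incidence matrix. The set $\Au$ consists of triangles.
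\item[(P1)] \emph{Nodal controls with mass lumping.} Here $Q=B=h^2I$, and we set $\sB=I$. The set $\Au$ consists of nodes.
\end{itemize}
In both cases $\Ay$ is a set of interior nodes. Let $\Pi_S$ denote the diagonal projection onto $S$, let $P$ select the entries in $\Au$, and put $L=h^2(I+\gamma^{-1}\Pi_{\Ay})$. We consider the symmetrized Newton system of~\cite[Section~5.1]{AKR}, with a load in the first row:
\begin{equation}\label{eq:newton}
\begin{bmatrix}L&A&0&0\\ A&0&-B&0\\ 0&-B^\top&\alpha Q&QP^\top\\ 0&0&PQ&0\end{bmatrix}
\begin{bmatrix}y\\p\\u\\\mu\end{bmatrix}
=\begin{bmatrix}h^2f\\0\\0\\0\end{bmatrix}.
\end{equation}

\subsection{Variational form}

A nodal vector $y$ is \emph{admissible} if $Ay=\sB q$ for some $q$ that vanishes on $\Au$. Its \emph{energy} is
\begin{equation}\label{eq:energy}
\En(y):=|y|_{\Ay}^2+\gamma|y|^2+c_*\,\alpha\gamma h^{-4}\min|q|^2 .
\end{equation}
The minimum is taken over all such $q$. We have $c_*=18$ in case (P0) and $c_*=1$ in case (P1).

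\begin{lemma}[Solution operator]\label{lem:G}
The matrix in \eqref{eq:newton} is invertible, and both it and its inverse have norm at most $(\alpha\gamma h)^{-c_0}$ for an absolute constant $c_0$. The state is $y=\gamma Gf$, where $Gf$ minimizes $\frac12\En(v)-f^\top v$ over admissible $v$. The matrix $G$ is symmetric positive semidefinite, and
\begin{equation}\label{eq:G}
f^\top Gf=\En(Gf)=\sup\{(f^\top v)^2:\ v\text{ admissible},\ \En(v)\le1\}.
\end{equation}
\end{lemma}

\begin{proof}
System \eqref{eq:newton} is the optimality system for minimizing $\frac12y^\top Ly+\frac\alpha2u^\top Qu-h^2f^\top y$ subject to $Ay=Bu$ and $PQu=0$. The Hessian has its spectrum in $[\alpha h^2/2,\,2h^2/\gamma]$. Since $\|A^{-1}\|\lesssim h^{-2}$, the constraint matrix has a right inverse whose norm is polynomial in $1/h$. This gives the first claim. Now substitute $\sB q=Bu$, with $q$ the corresponding multiple of $u$, and minimize over $q$. With $y=\gamma v$, the objective becomes $\gamma h^2(\frac12\En(v)-f^\top v)$. The remaining claims hold for any positive definite quadratic form on a subspace.
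\end{proof}

\subsection{The interface problem}

Let $\Gamma$ be the set of interior nodes on the line $x_1=\frac12$.

\begin{definition}[Interface problem]\label{def:problem}
The input consists of active sets $\Ay,\Au$ and a load $f$ that is supported on $\Gamma$ and has entries in $\{-1,0,1\}$. The task is to compute the state $y$ in \eqref{eq:newton} at every node of $\Gamma$ with error at most $\gamma$. Equivalently, it is to compute $Gf$ on $\Gamma$ with error at most $1$.
\end{definition}

The tolerance is natural, since an error $\gamma$ in the state is an error of order one in the multiplier $\gamma^{-1}(y-y_b)_+$. Suppose that $\alpha$ and $\gamma$ are bounded below by fixed powers of $h$. By Lemma~\ref{lem:G}, reducing the residual of \eqref{eq:newton} by a suitable fixed power of $h$ then solves the interface problem.

\begin{definition}[Protocol]\label{def:protocol}
Two processors both know $h,\alpha,\gamma$ and $f$, and they share a source of randomness. The first knows the active sets in $\{x_1\le\frac12\}$, and the second knows them in $\{x_1\ge\frac12\}$. They may perform arbitrary local computations and exchange any number of messages. A \emph{protocol} is such a procedure in which, for every input, the second processor solves the interface problem with probability at least $9/10$. Its \emph{cost} is the largest total number of bits exchanged.
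\end{definition}

Any finite-precision solver becomes a protocol once its work is divided between the two halves of the square. Subdomain factorizations and local eigenproblems cost nothing in this model, but messages sent during the set-up are counted. Sending the active sets themselves costs $O(h^{-2})$ bits.

\section{Encoding matrices in active sets}\label{sec:encode}

An active state constraint approximately removes an unknown, and an active control constraint imposes a row of $Ay=0$. Together they select an arbitrary rectangular submatrix of $A$. Such a submatrix need not be elliptic in any sense. We show that it can carry out any linear computation.

\subsection{Networks}

\begin{definition}[Network]
A \emph{network} is a finite subgraph of the lattice $\Z^2$, not necessarily induced. Its vertices with even coordinate sum are \emph{equations}. The other vertices are \emph{variables}, and we require them to have degree at most three. For a vector $\xi$ indexed by the variables and for an equation $e$, we set
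\[
(\sN\xi)(e):=\sum_{v\text{ adjacent to }e\text{ in the network}}\xi(v).
\]
\end{definition}

To \emph{realize} a network, we magnify it by the factor $5$ and translate it into the mesh, at least ten mesh widths from $\partial\Omega$. Each edge $ve$ becomes a path $v,e',v',e'',v'',e$ of mesh nodes. Let $E$ be the set of all equations and all nodes $e',e''$. Let $F$ be the set of all variables and all nodes $v',v''$.

The magnified lattice lines divide the plane into squares of side $5$. Those contained in $\overline\Omega$ are called \emph{rooms}. In local coordinates $\{0,\dots,5\}^2$, a room has the sixteen \emph{inner nodes} $\{1,\dots,4\}^2$. We call $(2,2)$ and $(3,2)$ its \emph{grounds}; they are needed only in case (P0). The active sets are
\begin{equation}\label{eq:sets}
\begin{aligned}
\Ay&:=\{\text{interior nodes that are neither in $F$ nor grounds}\},\\
\Au&:=\begin{cases}\{\text{triangles with a vertex in }E\},&\text{(P0)},\\ E,&\text{(P1)}.\end{cases}
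\end{aligned}
\end{equation}

\begin{lemma}[Realization of networks]\label{lem:network}
For the active sets \eqref{eq:sets}, the following statements hold.
\begin{enumerate}
\item[(a)] If $y$ is admissible and $\xi$ is its restriction to the variables, then $|\sN\xi|^2\lesssim\En(y)$.
\item[(b)] Every $\xi$ is the restriction of an admissible $y$ with $\En(y)\lesssim|\sN\xi|^2+\eta|\xi|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Two nodes of $E\cup F$ are neighbors in the five-point stencil only if they are consecutive on one of the paths. No ground is a neighbor of a node in $E$. Hence the stencil of $\nu\in E$ consists of its neighbors along the paths and of nodes in $\Ay$, including $\nu$ itself.

\medskip
\emph{Step 1: Proof of \textup{(a)}.} In both cases an admissible $y$ satisfies $Ay=0$ on $E$. We apply this at $e'$, $e''$ and $e$. It shows that $y(v)+y(v')$, $y(v')+y(v'')$, and the sum of $y(v'')$ over the paths ending at $e$ are all bounded by a constant times the values of $y$ at nearby nodes of $\Ay$. Therefore $(\sN\xi)(e)^2$ is bounded by a constant times the sum of $y(\nu)^2$ over the nodes $\nu\in\Ay$ within distance $5$ of $e$. Summation over $e$ gives (a).

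\medskip
\emph{Step 2: Proof of \textup{(b)} in case \textup{(P1)}.} Set
\[
y_0(v)=y_0(v'')=\xi(v),\qquad y_0(v')=-\xi(v),\qquad y_0(e)=\tfrac14(\sN\xi)(e),
\]
and let $y_0$ vanish at all other nodes. Then $Ay_0=0$ on $E$, $|y_0|_{\Ay}=\frac14|\sN\xi|$, and $|y_0|+|Ay_0|\lesssim|\xi|$. We take $y=y_0$ and $q=Ay_0$.

\medskip
\emph{Step 3: Proof of \textup{(b)} in case \textup{(P0)}.} Let $\delta_\nu$ denote the unit vector at $\nu$. Call $\nu$ \emph{reachable} if $\delta_\nu=\sB q_\nu-Ag_\nu$, where $q_\nu$ is supported on inactive triangles, $g_\nu$ is supported on grounds, and both have norm $O(1)$ and support within distance $O(1)$ of $\nu$. We show that every node $\nu\notin E$ within distance one of $E\cup F$ is reachable.

Consider first the inner nodes of a room. All triangles spanned by them are inactive. Suppose that $p\in\R^{16}$ is orthogonal to the columns of $\sB$ for these triangles and to the columns of $A$ for the two grounds. Each triangle has one vertex in each class of $i+j$ modulo $3$, and the triangles are connected through edges. Hence $p(i,j)=p_{i+j\bmod 3}$, with $p_0+p_1+p_2=0$. At a ground of class $c$ we obtain
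\[
0=4p_c-2p_{c+1}-2p_{c-1}=6p_c .
\]
The two grounds have different classes, so $p=0$. These columns therefore span $\R^{16}$, and all inner nodes are reachable.

If two vertices of an inactive triangle are reachable, then so is the third. A node $(i,0)\notin E$ on the side of a room is thus reachable through the triangle $\{(i,0),(i,1),(i+1,1)\}$ if $1\le i\le3$, and through $\{(4,0),(4,-1),(3,-1)\}$ if $i=4$. Vertical sides are symmetric. Finally, let $\nu\notin E$ be a corner of a room. Since variables have degree at most three, some stencil neighbor of $\nu$ is not in $E$. This neighbor, $\nu$, and one of the inner nodes $\nu\pm(1,1)$ form an inactive triangle. Hence $\nu$ is reachable.

Now put $r=Ay_0$, $y=y_0+\sum_\nu r(\nu)g_\nu$ and $q=\sum_\nu r(\nu)q_\nu$. Then $Ay=\sB q$ and $|y|+|q|\lesssim|\xi|$. Moreover, $y=y_0$ on $\Ay\cup F$. This proves (b).
\end{proof}

\subsection{A network for matrix--vector products}

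Signals in a planar network can be made to cross by means of three additions, a device familiar from planar circuits~\cite{McColl}. Deleting one edge turns the crossing into an accumulator.

\begin{lemma}[Crossbar]\label{lem:crossbar}
For each $\Theta\in\{0,1\}^{k\times k}$ there is a network in $[-4k,0]\times(-2k,2k)$ that meets the vertical axis in exactly $k$ variables of degree one, called ports. Let $\zeta(\xi)\in\R^k$ be the vector of port values, multiplied by suitable signs. The ports and the signs do not depend on $\Theta$, and the following statements hold.
\begin{enumerate}
\item[(a)] $|\Theta\zeta(\xi)|\lesssim k^{3/2}|\sN\xi|$ for every $\xi$.
\item[(b)] For every $\zeta\in\R^k$ there is $\xi$ with $\zeta(\xi)=\zeta$, $|\sN\xi|=|\Theta\zeta|$ and $|\xi|\lesssim k^{3/2}|\zeta|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le i,j\le k$, place the following gate on the points $(2i+2j,\,2i-2j)+\{0,1,2\}\times\{-1,0,1\}$:
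\[
\begin{array}{ccccc}
a_{i,j-1}&\text{---}&\bullet&\text{---}&x_{ij}\\
|&&|&&\\
\bullet&\text{---}&s_{ij}&&\\
|&&|&&\\
x_{i-1,j}&\cdots&\bullet&\text{---}&a_{ij}
\end{array}
\]
Bullets are equations, and the dotted edge is present if and only if $\Theta_{ij}=0$. Variables with the same name in two gates occupy the same point. There are no other coincidences, and each variable has degree at most three. We delete the variables $a_{i0}$ and $a_{ik}$ and read them as zero. The three components of $\sN\xi$ in the gate are
\begin{gather*}
r^1_{ij}=x_{i-1,j}+a_{i,j-1}+s_{ij},\qquad r^2_{ij}=a_{i,j-1}+s_{ij}+x_{ij},\\
r^3_{ij}=(1-\Theta_{ij})x_{i-1,j}+s_{ij}+a_{ij}.
\end{gather*}
Consequently,
\begin{equation}\label{eq:gate}
x_{ij}-x_{i-1,j}=r^2_{ij}-r^1_{ij},\qquad
a_{ij}-a_{i,j-1}-\Theta_{ij}x_{i-1,j}=r^3_{ij}-r^1_{ij}.
\end{equation}

All gate vertices have coordinate sum at most $4k+3$, with equality at the variables $x_{kj}$. We can therefore join $x_{kj}$ to the abscissa $4k+4$ by a horizontal path that meets no other gate vertex. This path contains $k+1-j$ equations. Its end is the $j$th port, and we give it the sign $(-1)^{k+1-j}$. A translation by $(-4k-4,0)$ puts the network in the stated position.

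For (a), the equations on the path and the first identity in \eqref{eq:gate} bound $|x_{ij}-\zeta_j|$ by the sum of the absolute residuals on the $j$th path and in the gates with second index $j$. Summing the second identity over $j$ then gives $|(\Theta\zeta)_i|\le2\|\sN\xi\|_{\ell^1}\lesssim k|\sN\xi|$ for each $i$.

For (b), set $x_{ij}=\zeta_j$, $a_{ij}=\sum_{l\le j}\Theta_{il}\zeta_l$ for $j<k$, and $s_{ij}=-\zeta_j-a_{i,j-1}$. Let the values alternate in sign along the paths. All residuals vanish except $r^3_{ik}=-(\Theta\zeta)_i$. Each of the $O(k^2)$ values is $O(k^{1/2}|\zeta|)$.
\end{proof}

\subsection{The encoding theorem}

A \emph{$b$-bit matrix} is a matrix with entries in $2^{-b}\Z\cap(-1,1)$. For a pair $C=(C_1,C_2)$ of matrices we write $|Cz|^2:=|C_1z|^2+|C_2z|^2$.

\begin{theorem}[Encoding]\label{thm:encode}
Let $C^j=(C^j_1,C^j_2)$, $j=1,\dots,r$, be pairs of $b$-bit $m\times m$ matrices. Set $k=(3b+1)m$ and assume $60kr\le n$. In both cases \textup{(P0)} and \textup{(P1)}, there are active sets of the form \eqref{eq:sets} and maps $y\mapsto z^j(y)\in\R^m$ with the following properties.
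\begin{enumerate}
\item[(a)] The entries of the vectors $z^j(y)$ are, up to sign, values of $y$ at distinct nodes of $\Gamma$. These nodes and signs do not depend on the matrices. The active sets in the closed left half of $\Omega$ depend only on the $C_1^j$, and those in the closed right half only on the $C_2^j$. They can be written down in $O(n^2)$ operations.
\item[(b)] Every admissible $y$ satisfies $\sum_j|C^jz^j(y)|^2\lesssim k^5\,\En(y)$.
\item[(c)] For all $z^1,\dots,z^r\in\R^m$ there is an admissible $y$ with $z^j(y)=z^j$ and
\[
\En(y)\lesssim\sum_j\big(|C^jz^j|^2+\eta k^3|z^j|^2\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to zeros and ones.} Let $M$ be a $b$-bit $m\times m$ matrix. We construct $\Theta\in\{0,1\}^{k\times k}$. Denote the entries of $\zeta\in\R^k$ by $t_{i0}=z_i$ and $t_{il},t'_{il},t''_{il}$, where $1\le i\le m$ and $1\le l\le b$. The first $3bm$ rows of $\Theta$ are the linear forms
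\[
t_{il}+t'_{il},\qquad t_{il}+t''_{il},\qquad t_{i,l-1}+t'_{il}+t''_{il}.
\]
They all vanish if and only if $t_{il}=-t'_{il}=-t''_{il}=2^{-l}z_i$. Call this vector $\Lambda z$. The map $\Lambda$ does not depend on $M$, and $|\Lambda z|\le2|z|$.

By the binary expansion of the entries of $M$, each component of $Mz$ is a sum of distinct entries $t_{il}$ and $t'_{il}$ of $\Lambda z$. These sums are the last $m$ rows of $\Theta$. For general $\zeta$, the quantity $2t_{il}-t_{i,l-1}$ is a signed sum of three components of $\Theta\zeta$. This recursion is contractive, so $|\zeta-\Lambda z|\lesssim|\Theta\zeta|$. Since $\|\Theta\|\le k$, we obtain
\begin{equation}\label{eq:binary}
|Mz|=|\Theta\Lambda z|\lesssim k\,|\Theta\zeta| .
\end{equation}

\medskip
\emph{Step 2: Assembly.} For each $j$, apply Step~1 and Lemma~\ref{lem:crossbar} to $C^j_1$ and to $C^j_2$. Reflect the second network in the vertical axis and identify the ports. Stack the $r$ resulting networks vertically with period $4k$. After magnification, their union has width $40k$ and height less than $20kr$. It can therefore be realized with the vertical axis on $\Gamma$. Let $z^j(y)$ consist of the entries $t_{10},\dots,t_{m0}$ of the $j$th signed port vector. Then (a) holds.

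Part (b) follows from \eqref{eq:binary}, Lemma~\ref{lem:crossbar}(a) and Lemma~\ref{lem:network}(a). For (c), apply Lemma~\ref{lem:crossbar}(b) on both sides with $\zeta=\Lambda z^j$, and then apply Lemma~\ref{lem:network}(b).
\end{proof}

\section{Lower bounds}\label{sec:lower}

We now combine Theorem~\ref{thm:encode} with the variational formula \eqref{eq:G}. All results in this section hold in both cases (P0) and (P1).

\subsection{Dense linear systems}

Running times refer to a random-access machine with words of logarithmic length.

\begin{theorem}[Reduction from dense systems]\label{thm:dense}
Let $\theta\ge1$ and $N=h^{-2}$. Suppose that, for every fixed $a$, the interface problem with $\alpha=1$ and $\gamma=h^a$ can be solved for all active sets in time $O(N^\theta)$. Fix $c\ge1$. Then every system $Mx=g$ of order $m$, with $b$-bit entries, $b\le c\log_2m$ and $\|M^{-1}\|\le m^c$, can be solved with error at most $m^{-c}$ in time $O((m\log m)^{2\theta})$. The reduction solves one Newton system, with a point load.
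\end{theorem}

\begin{proof}
Let $C_1$ be the matrix $[\,-g\ \ M\,]$ with a zero row appended, and let $C_2=0$. Apply Theorem~\ref{thm:encode} with $r=1$ and the smallest possible $n$, so that $n=O(m\log m)$. Let $f$ be the point load with $f^\top y=z_1(y)$. Write $z(Gf)=\lambda\,(1,x)$, where $\lambda=f^\top Gf$.

The vector $z_*=(1,M^{-1}g)$ satisfies $Cz_*=0$ and $|z_*|\lesssim m^{c+1}$. By Theorem~\ref{thm:encode}(c) and \eqref{eq:G}, $\lambda$ is positive and
\[
\lambda^{-1}\lesssim\eta k^3m^{2c+2}\lesssim h^{a-2c-9}.
\]
Since $\En(Gf)=\lambda$, Theorem~\ref{thm:encode}(b) gives $|Mx-g|\lesssim k^{5/2}\lambda^{-1/2}$. Hence $|x-M^{-1}g|\lesssim m^ck^{5/2}\lambda^{-1/2}$. An error of at most $1$ in each entry of $z(Gf)$ changes the computed quotient $x$ by $O(m^{1/2}(1+|x|)/\lambda)$. If $a$ is large in terms of $c$, the sum of these errors is less than $m^{-c}$.
\end{proof}

\begin{remark}[Comparison with nested dissection]
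If matrices of order $m$ can be multiplied in $O(m^\omega)$ operations with $\omega>2$, then nested dissection solves planar mesh problems in $O(N^{\omega/2})$ arithmetic operations~\cite{LRT}. By Theorem~\ref{thm:dense}, any smaller exponent for \eqref{eq:newton} would solve dense, polynomially conditioned systems with an exponent below $\omega$. We know of no algorithm for such systems that is faster than matrix multiplication.
\end{remark}

\subsection{Communication}

The next theorem is our main result. It does not rest on any complexity assumption.

\begin{theorem}[Communication lower bound]\label{thm:comm}
For every $\delta>0$ there is $D_0$ with the following property. If
\[
D:=\min\{h^{-1},\,\eta^{-1/64}\}\ge D_0,
\]
then every protocol for the interface problem has cost at least $h^{-1}D^{1-\delta}$. In particular, if $\eta\le h^{64}$ and $h$ is small, the cost is at least $h^{-2+\delta}$.
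\end{theorem}

\begin{proof}
It suffices to prove the bound with $3\delta$ in place of $\delta$, for $\delta<1/3$. We use a protocol to solve many instances of the gap-Hamming problem of Appendix~\ref{app}.

\medskip
\emph{Step 1: The active sets.} Let $d$ be the largest power of two with $d\le D^{1-\delta}$, so that $\eta\le d^{-64}$. Take $K$, $m$ and $b$ from Proposition~\ref{prop:gap}. Then $k=(3b+1)m=O(d\log^3d)$. For large $D$, the integer $r=\lfloor n/(60k)\rfloor$ is at least $n/(120k)$.

Suppose that the processors hold $r$ gap-Hamming instances of length $K$. Without communication, they convert these into pairs $C^1,\dots,C^r$ by Proposition~\ref{prop:gap}, and then into active sets by Theorem~\ref{thm:encode}. Let $\nu_j\in\Gamma$ be the node that carries the first entry of $z^j$. Let $G_0$ be the principal submatrix of $G$ on $\nu_1,\dots,\nu_r$.

\medskip
\emph{Step 2: Estimates for $G_0$.} For large $d$, Theorem~\ref{thm:encode}(b) gives $\sum_j|C^jz^j(y)|^2\le d^6\En(y)$. By Proposition~\ref{prop:gap}(a), it follows that $\sum_jy(\nu_j)^2\le d^{72}\En(y)$. Thus \eqref{eq:G} yields
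\[
\|G_0\|\le d^{72}
\]
for every outcome of the random choices.

Now fix $j$. The next two statements hold with probability $1-o(1)$. If the $j$th instance is negative, Proposition~\ref{prop:gap}(c) gives $y(\nu_j)^2\le d^{30}\En(y)$, and so
\[
(G_0)_{jj}\le d^{30}.
\]
If it is positive, we use the vector of Proposition~\ref{prop:gap}(b) as $z^j$ in Theorem~\ref{thm:encode}(c), and set the other vectors to zero. This gives an admissible $y$ with $|y(\nu_j)|=1$ and $\En(y)\lesssim d^{-58}+\eta k^3d^6\lesssim k^3d^{-58}$. Hence, for large $d$,
\[
(G_0)_{jj}\ge d^{54}.
\]

\medskip
\emph{Step 3: The test.} Let $f$ have independent shared random signs $f_1,\dots,f_r$ at $\nu_1,\dots,\nu_r$, and let it vanish elsewhere. Run the protocol, and accept instance $j$ if the computed value of $(Gf)(\nu_j)=\sum_l(G_0)_{jl}f_l$ has modulus at least $d^{53}$.

For a positive instance, fix all signs except $f_j$. At least one of the two values of $f_j$ makes the modulus of the sum at least $(G_0)_{jj}$. The instance is therefore accepted with probability at least $\frac12-\frac1{10}-o(1)$. For a negative instance, the second moment of the sum is
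\[
(G_0^2)_{jj}\le\|G_0\|\,(G_0)_{jj}\le d^{102}.
\]
By Chebyshev's inequality, the instance is accepted with probability at most $\frac1{10}+o(1)$.

\medskip
\emph{Step 4: Counting bits.} Repeat the whole experiment a constant number of times with fresh randomness. Declare an instance positive if it is accepted in more than a quarter of the runs. Each instance is then decided with error probability at most the constant $\epsilon_0$ of Theorem~\ref{thm:ghd}. Announcing the answers takes $r$ further bits. By Theorem~\ref{thm:ghd}, the cost of the protocol is at least a constant times
\[
rK\gtrsim n\,d^{1-\delta}/\log^3d .
\]
For large $D$, the cost therefore exceeds $nD^{1-3\delta}$.
\end{proof}

\begin{corollary}[Iteration counts]\label{cor:iter}
Fix $\kappa\in(0,64]$ and $\delta>0$, and let $\eta\le h^\kappa$. Consider an iterative method whose set-up, and each of whose steps, passes $O(h^{-1})$ numbers of polylogarithmic length between the two halves of $\Omega$. For small $h$, it needs at least $h^{-\kappa/64+\delta}$ steps to solve the interface problem in the worst case.
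\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:comm} with $\delta/2$ in place of $\delta$, and note that $D\ge h^{-\kappa/64}$.
\end{proof}

\begin{remark}[BDDC]
Consider BDDC on square subdomains of side $H=h^{1/2}$, with $n_c$ primal constraints per subdomain and numbers of polylogarithmic length. Exchanging all local coarse matrices takes $O(n_c^2/h)$ numbers. Exchanging the full Schur complements of the subdomains that touch $\Gamma$ takes $O(h^{-3/2})$ numbers. This covers the scaling used in~\cite{AKR}, deluxe scaling, and constraints chosen from the Schur complements of neighboring subdomains. Each of the first $1/h$ GMRES steps passes $O(n_c/h)$ numbers. Let $\eta\le h^{64}$ and $n_c\le h^{-1/2+\delta}$, with $0<\delta<\frac12$. For small $h$, Theorem~\ref{thm:comm} then shows that some inputs require at least $h^{-1+\delta}/n_c$ steps. With corner and edge constraints, this is nearly $(H/h)^2$ steps.
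\end{remark}

\subsection{The nonlinear problem}

The sets \eqref{eq:sets} are optimal active sets for suitable data, with strict complementarity. The lower bounds are therefore not specific to Newton's method. We take $\beta=0$ and omit the lower bounds on $y$ and $u$, which may be placed so low that they are inactive. The discrete form of \eqref{eq:ocp} is then
\begin{equation}\label{eq:docp}
\min\ \tfrac{h^2}2|y-y_d|^2+\tfrac\alpha2u^\top Qu+\tfrac{h^2}{2\gamma}|(y-y_b)_+|^2
\quad\text{subject to}\quad Ay=Bu,\quad u\le u_b .
\end{equation}

\begin{proposition}[Optimal active sets]\label{prop:nonlinear}
Let the active sets be given by \eqref{eq:sets}, and let $f$ be as in Definition~\ref{def:problem}. Set
\[
y_b=1-2\cdot1_{\Ay},\qquad u_b=1-1_{\Au},\qquad y_d=\gamma^{-1}1_{\Ay}+h^{-2}A1_E+tf,\qquad t=\tfrac14(\alpha\gamma h)^{c_0}.
\]
Then the solution of \eqref{eq:docp} has active sets $\Ay$ and $\Au$, strict complementarity holds, and the optimal state is $t\gamma Gf$. Consequently, Theorems~\ref{thm:dense} and~\ref{thm:comm} also apply to the computation of the optimal state on $\Gamma$ with error at most $t\gamma$.
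\end{proposition}

\begin{proof}
The problem is strictly convex. Its optimality conditions are $Ay=Bu$ and
\[
Ap+h^2\big(y-y_d+\gamma^{-1}(y-y_b)_+\big)=0,\qquad \alpha Qu-B^\top p+Q\mu=0,\qquad 0\le\mu\perp u_b-u\ge0 .
\]
With $t$ replaced by $0$, they are solved by $y=0$, $u=0$, $p=1_E$ and $\mu=Q^{-1}B^\top1_E$. This multiplier is at least $\frac13$ on $\Au$ and vanishes elsewhere. Now add $t$ times the solution of \eqref{eq:newton}. By Lemma~\ref{lem:G}, every entry changes by at most $\frac14$. All strict inequalities persist, so the sum solves the optimality conditions for the given $t$. For the networks of Theorem~\ref{thm:encode}, the set $E$ is fixed next to $\Gamma$. Each processor can therefore form the data on its own half.
\end{proof}

\section{A single type of constraint}\label{sec:single}

We now show that, for nodal controls, irregular active sets and small parameters do not cause the obstruction on their own. With one type of constraint, the Newton system reduces to a biharmonic operator plus a nonnegative potential. On a Whitney square, the effect of the potential is captured by a $3\times3$ matrix. This matrix is a discrete analogue of the polynomial capacities of Maz'ya~\cite{Mazya}.

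\begin{theorem}[Communication upper bound]\label{thm:single}
In case \textup{(P1)}, consider only inputs with $\Ay=\emptyset$ or $\Au=\emptyset$. For all $\alpha,\gamma\in(0,1]$, the interface problem then has a deterministic protocol of cost $O(h^{-1}\log^2(1/(\alpha\gamma h)))$.
\end{theorem}

\begin{proof}
\emph{Step 1: Reduction to a definite system.} If $\Ay=\emptyset$, elimination in \eqref{eq:newton} gives
\[
\big(A^2+\alpha^{-1}h^4(I-\Pi_{\Au})\big)p=h^2Af,\qquad y=f-h^{-2}Ap .
\]
If $\Au=\emptyset$, it gives $(A^2+\alpha^{-1}h^2L)y=\alpha^{-1}h^4f$. In both cases we must solve $(A^2+V)w=g$. Here $V\ge0$ is diagonal, each processor knows $V$ on its own half, and both know $g$.

Let $\mathcal R$ be the set of interior nodes with first index at least $n/2-1$. It contains the support of $g$, and it suffices to find $w$ on $\mathcal R$ with error $\gamma h^2/8$. We may assume that $n$ is large. The first processor sends its active sets on the $64$ columns nearest to $\Gamma$. Then $V=V_1+V_2$, where the second processor knows $V_2$, and $V_1$ is supported to the left of these columns.

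\medskip
\emph{Step 2: Local capacities.} We use a Whitney covering of the left half with respect to $\Gamma$. It consists of $O(n)$ rectangles $R$ of nodes, boundary nodes included, which have bounded overlap and avoid $\mathcal R$. The sides of $R$ are comparable to its distance $s_R$ from $\Gamma$, measured in mesh widths. Choose functions $\phi_R\ge0$ with $\sum_R\phi_R\le1$, and with equality to the left of the $64$ columns. We require that their $j$th differences are $O(s_R^{-j})$ for $j\le2$, and that every stencil meeting the support of $\phi_R$ lies in $R$.

Let $|w|_{2,R}^2$ be the sum of the squares of all pure and mixed second differences within $R$. Let $\pi_R$ be the orthogonal projection onto the affine functions on $R$. Summation by parts on the square gives $|Aw|^2=|\partial_{11}w|^2+2|\partial_{12}w|^2+|\partial_{22}w|^2$. Together with the discrete Poincar\'e inequality, this yields
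\begin{equation}\label{eq:poincare}
\sum_R\big(|w|_{2,R}^2+s_R^{-4}|w-\pi_Rw|_R^2\big)\lesssim|Aw|^2 .
\end{equation}
The product rule, and interpolation for the first differences, give
\begin{equation}\label{eq:cutoff}
|A(\phi_Rv)|^2\lesssim|v|_{2,R}^2+s_R^{-4}|v|_R^2
\end{equation}
for all $v$ on $R$ that vanish on $\partial\Omega$. For affine $\ell$, we minimize over such $v$ and define
\begin{equation}\label{eq:cap}
c_R(\ell):=\min_v\big(|v|_{2,R}^2+|V^{1/2}v|_R^2+s_R^{-4}|v-\ell|_R^2\big).
\end{equation}
This is a quadratic form in three variables, and $0\le c_R(\ell)\le|\ell|_R^2$. Using $O(\log n)$ bits per rectangle, the first processor sends forms $\tilde c_R$ with $c_R\le\tilde c_R\le c_R+h^4|\cdot|_R^2$. The second processor then knows
\[
\tilde a(w):=|Aw|^2+w^\top V_2w+\sum_R\tilde c_R(\pi_Rw).
\]

\medskip
\emph{Step 3: Equivalence of the Schur complements.} Put $a(w)=w^\top(A^2+V)w$. Taking $v=w$ in \eqref{eq:cap}, and using \eqref{eq:poincare} and $h^4|w|^2\lesssim|Aw|^2$, we obtain $\tilde a(w)\lesssim a(w)$.

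Conversely, given $w$, let $v_R$ be the minimizer in \eqref{eq:cap} for $\ell=\pi_Rw$, and set
\[
w'=w+\sum_R\phi_R(v_R-w).
\]
Then $w'=w$ on $\mathcal R$. By \eqref{eq:poincare} and \eqref{eq:cutoff}, $|Aw'|^2\lesssim\tilde a(w)$. At each node, $w'$ is a convex combination of $w$ and the $v_R$, and the weight of $w$ vanishes on the support of $V_1$. Since $V$ is diagonal,
\[
w'^\top Vw'\le w^\top V_2w+\sum_R|V^{1/2}v_R|_R^2\le\tilde a(w).
\]
Thus $a(w')\lesssim\tilde a(w)$. The Schur complements $S$ and $\tilde S$ of $a$ and $\tilde a$ on $\mathcal R$ are therefore spectrally equivalent, with absolute constants.

\medskip
\emph{Step 4: Iteration.} The second processor applies the damped Richardson iteration to $Sw=g$, with preconditioner $\tilde S$ and initial guess zero. The error contracts by a fixed factor in the $S$-norm. We have $S=(A^2+V)_{\mathcal R\mathcal R}-X$, where $X$ is known to the first processor, involves only two columns of nodes, and satisfies $0\le X\le64I$. Each step thus exchanges $O(n)$ numbers.

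Since $S\gtrsim h^4I$, the iterates are bounded by a fixed power of $1/(\alpha h)$. For the same reason, a rounding error $\epsilon$ in a message perturbs the next iterate by $O(h^{-2}|\epsilon|)$ in the $S$-norm. Hence $O(\log(1/(\alpha\gamma h)))$ steps suffice, with numbers of $O(\log(1/(\alpha\gamma h)))$ bits.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For distributed Poisson control on a uniform mesh of the square, the control and state active sets together can encode general dense matrices when $\gamma(1+\alpha h^{-4})$ is polynomially small. This rules out polylogarithmic iteration bounds, uniform in all parameters and active sets, for every finite-precision method whose messages have the size of the interface. For nodal controls, $\alpha=1$, and $\gamma$ a sufficiently high fixed power of $h$, the contrast is sharp. One type of constraint can be handled with $h^{-1-o(1)}$ bits, whereas both together require $h^{-2+o(1)}$ bits.

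A parameter-robust theory for such methods must therefore restrict either the parameters or the active sets. Our results leave open the communication cost when the mesh resolves the length $(\alpha\gamma)^{1/4}$, and when the two active sets are disjoint or have regular boundaries. They also do not cover Neumann boundary control.

\appendix
\section{Auxiliary results on two-party linear algebra}\label{app}

This appendix shows that two parties need nearly quadratic communication to detect an approximate null vector, even when the gap is only polynomial. The argument has three stages. An inner product is first converted into the scale of a random matrix. By eigenvalue rigidity, this scale can be read from the number of eigenvalues above a threshold. A short recurrence finally converts that number into the existence of an approximate null vector.

\subsection{Two known results}

In the \emph{gap-Hamming problem} of length $K$, the processors hold $x_1,x_2\in\{-1,1\}^K$ with $|x_1^\top x_2|\ge\sqrt K$. They must decide whether the instance is \emph{positive} or \emph{negative}, according to the sign of $x_1^\top x_2$.

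\begin{theorem}[Gap-Hamming]\label{thm:ghd}
There are $c,\epsilon_0>0$ with the following property for all large $K$ and all $r\ge1$. Any two-party procedure with shared randomness that decides $r$ instances of length $K$, each with error probability at most $\epsilon_0$, exchanges at least $crK$ bits in the worst case.
\end{theorem}

For $r=1$ this is due to Chakrabarti and Regev~\cite{CR}. The general case follows because the problem has information complexity $\Omega(K)$~\cite{KLLRX}, and because $r$ copies cost at least $r$ times the information complexity of one copy~\cite{BR}.

Let $W$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent centered Gaussians of variance $1/d$. Set $\sigma(t)=\frac1{2\pi}\int_t^\infty\sqrt{(4-s^2)_+}\,ds$. The following is a weak form of~\cite[Theorem~2.2]{EYY}.

\begin{theorem}[Rigidity]\label{thm:rigid}
Fix $\epsilon>0$. With probability tending to one as $d\to\infty$, we have $\|W\|\le3$ and
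\[
\sup_{t\in\R}\big|\#\{\text{eigenvalues of $W$ above }t\}-d\,\sigma(t)\big|\le d^\epsilon .
\]
\end{theorem}

\subsection{From inner products to approximate null vectors}

\begin{proposition}[Hard pairs of matrices]\label{prop:gap}
Fix $\delta\in(0,1)$, and let $d$ be a large power of two. Put $K=\lfloor d^{2-\delta}\rfloor$ and $b=40\log_2d$. There is $m$ with $d\le m=O(d\log^2d)$ for which the following holds. From a gap-Hamming instance $(x_1,x_2)$ of length $K$ and shared randomness, one can form a pair $C=(C_1,C_2)$ of $b$-bit $m\times m$ matrices, where $C_i$ depends only on $x_i$ and the randomness, such that:
\begin{enumerate}
\item[(a)] For every outcome, $|z_1|\le d^{33}|Cz|$ for all $z\in\R^m$.
\item[(b)] If the instance is positive, then with probability $1-o(1)$ there is $z$ with $z_1=1$, $|z|\le d^3$ and $|Cz|\le d^{-29}$.
\item[(c)] If the instance is negative, then with probability $1-o(1)$ we have $|z_1|\le d^{12}|Cz|$ for all $z\in\R^m$.
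\end{enumerate}
The terms $o(1)$ tend to zero as $d\to\infty$, uniformly in the instance.
\end{proposition}

\begin{proof}
Throughout the proof we discard finitely many events of probability $o(1)$.

\medskip
\emph{Step 1: Counting eigenvalues.} Let $W_1,\dots,W_K$ be independent copies of $W$, and let $\tau$ be independent and uniform on $[1,1+1/d]$. Define
\[
X_i=(2K)^{-1/2}\sum_{l=1}^K(x_i)_lW_l,\qquad X=X_1+X_2-\tau I .
\]
Then $X_1+X_2$ has the law of $sW$, where $s^2=1+x_1^\top x_2/K$. We may assume that $\|X_i\|\le3$. The probability that $\tau$ lies within $d^{-3}$ of an eigenvalue of $X_1+X_2$ is at most $2/d$. We may therefore assume that every eigenvalue $\lambda$ of $X$ satisfies
\begin{equation}\label{eq:gapX}
d^{-3}\le|\lambda|\le8 .
\end{equation}

Let $U^+$ and $U^-$ be the positive and negative spectral subspaces of $X$, and set $d_*=\lfloor d\sigma(1)\rfloor$. Note that $K^{-1/2}\ge d^{-1+\delta/2}$. For a positive instance, $\tau/s\le1-\frac18K^{-1/2}$. For a negative instance, either $s=0$ and $U^+=\{0\}$, or $\tau/s\ge1+\frac12K^{-1/2}$. Since $\sigma$ is nonincreasing and $\sigma'(1)<0$, the number $d\sigma(\tau/s)$ differs from $d\sigma(1)$ by at least a constant times $d^{\delta/2}$. Theorem~\ref{thm:rigid} with $\epsilon=\delta/4$ now gives
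\begin{equation}\label{eq:count}
\dim U^+>d_*\ \text{ for a positive instance},\qquad \dim U^+\le d_*\ \text{ for a negative instance}.
\end{equation}

\medskip
\emph{Step 2: A recurrence that selects $U^+$.} We use geometrically spaced shifts, as in Newman's rational approximation~\cite{Newman}. Let $\rho_1,\dots,\rho_J$ list the powers of two in $[d^{-3},8]$, each repeated $32\log_2d$ times. Then $J=O(\log^2d)$. For $\lambda\in[d^{-3},8]$, every factor $|\lambda-\rho_j|/(\lambda+\rho_j)$ is at most one. It is at most $\frac13$ when $\rho_j$ is within a factor two of $\lambda$. Hence
\begin{equation}\label{eq:filter}
\prod_{j=1}^J\frac{|\lambda-\rho_j|}{\lambda+\rho_j}\le d^{-32}.
\end{equation}
Let $Z\in\R^{d_*\times d}$ and $g\in\R^d$ have further independent standard Gaussian entries. We may assume that $\|Z\|$ and $|g|$ are at most $d/2$. For $v=(t,v_0,\dots,v_J)\in\R\times(\R^d)^{J+1}$, let $\mathsf Fv$ be the vector with components
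\[
(X+\rho_j)v_j-(X-\rho_j)v_{j-1}\quad(1\le j\le J),\qquad v_J,\qquad Zv_0,\qquad t-g^\top v_0 .
\]

\medskip
\emph{Step 3: Positive instances.} By \eqref{eq:count}, there is a unit vector $v_0\in U^+$ with $Zv_0=0$. We choose it independently of $g$, so we may assume that $t:=g^\top v_0$ satisfies $|t|\ge1/d$. Define $v_j\in U^+$ by $(X+\rho_j)v_j=(X-\rho_j)v_{j-1}$. Then $|v_j|\le1$, and $|v_J|\le d^{-32}$ by \eqref{eq:filter}. After division by $t$, we obtain a vector $v$ with
\begin{equation}\label{eq:yes}
t=1,\qquad |v|\le d^2,\qquad |\mathsf Fv|\le d^{-31}.
\end{equation}

\medskip
\emph{Step 4: Negative instances.} In an orthonormal basis of $U^+$, the restriction of $Z$ is a standard Gaussian matrix with at least as many rows as columns. Each column has distance at least $d^{-2}$ from the span of the others, except with probability at most $d^{-2}$. We may therefore assume that $|Zu|\ge d^{-3}|u|$ for all $u\in U^+$.

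Let $|\mathsf Fv|\le1$, and write $v_j=v_j^++v_j^-$ with $v_j^\pm\in U^\pm$. By \eqref{eq:gapX}, the recurrence is stable backwards on $U^-$ and forwards on $U^+$:
\[
|v_{j-1}^-|\le|v_j^-|+d^3,\qquad |v_j^+|\le|v_{j-1}^+|+d^3 .
\]
Since $|v_J|\le1$, we have $|v_j^-|\lesssim Jd^3$ for all $j$. Next, $|Zv_0^+|\le1+d|v_0^-|$ gives $|v_0^+|\lesssim Jd^7$. Hence $|v_j|\lesssim Jd^7$ for all $j$, and $|t|\lesssim Jd^8$. For large $d$ we conclude that
\begin{equation}\label{eq:no}
|v|\le d^9|\mathsf Fv|\qquad\text{for all }v .
\end{equation}

\medskip
\emph{Step 5: Splitting and rounding.} Write $\mathsf F=\mathsf F_1+\mathsf F_2$, where $\mathsf F_2$ collects the terms $X_2(v_j-v_{j-1})$. Then $\mathsf F_i$ depends only on $x_i$ and the shared randomness, and $\|\mathsf F_2\|\le6$. Introduce a vector $w$ with as many entries as $\mathsf Fv$. Put $z=(v,w)\in\R^m$, so that $z_1=t$, and define
\[
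\hat C_1z=\big(d^{-1}(\mathsf F_1v-w),\ d^{-33}t\big),\qquad \hat C_2z=d^{-1}(\mathsf F_2v+w).
\]
Append zero rows to make both matrices square. Let $C_i$ be obtained from $\hat C_i$ by replacing each entry with a nearest element of $2^{-b}\Z\cap(-1,1)$. The row $d^{-33}t$ is never changed, which proves (a).

Outside the discarded events, all entries of $\hat C_i$ lie in $(-1,1)$, so $\|C_i-\hat C_i\|\le md^{-40}\le d^{-38}$. For (b), take $v$ from \eqref{eq:yes} and $w=-\mathsf F_2v$. Then $|z|\le7d^2$ and $|\hat Cz|\le2d^{-32}$, and (b) follows. For (c), we have $|\mathsf Fv|\le2d|\hat Cz|$ and $|w|\le6|v|+d|\hat Cz|$. By \eqref{eq:no}, this gives $|z|\le d^{11}|\hat Cz|$. Absorbing the rounding error, we obtain $|z|\le d^{12}|Cz|$.
\end{proof}

\begin{corollary}[Positive definite systems]\label{cor:spd}
Fix $\delta>0$ and let $m$ be large. Suppose that two processors hold positive semidefinite $m\times m$ matrices $S_1,S_2$ with entries of $O(\log m)$ bits, and that $S_1+S_2$ has condition number at most $m^{67}$. Any procedure that computes the $(1,1)$ entry of $(S_1+S_2)^{-1}$ within a factor two, with probability at least $9/10$, exchanges at least $m^{2-\delta}$ bits in the worst case.
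\end{corollary}

\begin{proof}
We may assume $\delta<1$. Apply Proposition~\ref{prop:gap} with $\delta/2$ and the largest $d$ whose matrices have order at most $m$, so that $d\gtrsim m/\log^2m$. Pad the matrices with zeros, and set $S_1=C_1^\top C_1+d^{-64}I$ and $S_2=C_2^\top C_2$. The condition number of the sum is at most $3m^2d^{64}\le m^{67}$. The entry in question equals
\[
\sup_{z\ne0}\frac{z_1^2}{|Cz|^2+d^{-64}|z|^2}.
\]
With probability $1-o(1)$, this is at least $d^{58}/2$ for a positive instance and at most $d^{24}$ for a negative one. A constant number of repetitions, together with Theorem~\ref{thm:ghd}, completes the proof.
\end{proof}

\end{document}
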